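# THE BIT COST OF CLIENT DRIFT: TIGHT UPLINK BOUNDS FOR HIGH-DIMENSIONAL NON-CONVEX FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local steps, control variates, quantization and shared subspaces all aim to reduce what federated clients upload. We determine how far any such method can go on smooth non-convex objectives in high dimension. Consider $N\ge2$ clients in dimension $d$, with $\beta$-smooth objectives, gradients bounded by $C$, and initial gap $F_0\le C^2/\beta$. For sufficiently small $\alpha$ and $d\ge\widetilde\Omega(\beta F_0/\alpha^2)$, finding a point with gradient norm at most $\alpha$ takes

$$\Theta\!\left(d\cdot\min\Big\{\sqrt N,\frac C\alpha\Big\}\cdot\frac{\beta F_0}{\alpha^2}\right)$$

uploaded bits, up to absolute constants. The lower bound holds for all randomized protocols. Clients may know their objectives completely, compute without limit, and interact for any number of rounds with a free downlink. It extends to polylogarithmic dimension with a subpolynomial loss. A quantized method with control variates attains the upper bound.

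## INTRODUCTION

In federated learning (FL), clients hold different objectives, and a client that optimizes alone drifts toward its own solution. Control variates correct this drift (Karimireddy et al., 2020), but the corrections must be communicated. LSSCA (Anonymous, 2026) combines control variates with a shared random subspace filter. It reconstructs the control increment from the model increment, so each upload has $d$ scalars instead of $2d$.

**Motivation: Is a Constant Factor All That Can Be Saved?** Much larger savings seem possible. Clients could upload only their coordinates in the shared subspace. They could also replace many rounds by heavy local computation, or send a short sketch of their entire objective. The final model takes only about $d\log(1/\alpha)$ bits to describe, whereas gradient methods upload at least $d/\alpha^2$. Oracle lower bounds do not explain this difference, because a client that knows its own objective can jump to the end of any hidden chain in it. This leads to the question:

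> *How many bits must heterogeneous clients upload to reach a stationary point, if nothing else about the method is restricted?*

**Our Idea: Long Passwords with Short Receipts.** We make the protocol solve many $d$-dimensional estimation problems, although its output has room for only one. Each problem has a *password* of about $d$ bits, and many clients hold weak hints about it. Another group of clients holds a table that converts passwords into short *labels*. The correct label is the unique agreement between two strings held by different groups, so their objectives create a well at that label only when they are added together.

The model stores the labels and reuses one block of coordinates for all the passwords. Every stationary point displays the correct labels. Each label is short and easy to verify, but finding it costs as much as estimating its password.

**Our Contributions.** Write $\kappa=\beta F_0/\alpha^2$ and $\nu=\min\{\sqrt N,C/\alpha\}$. Assume that $\beta F_0\le C^2$ and that $\kappa/\nu$ exceeds an absolute constant.

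- **A lower bound for all protocols.** If $d\ge\widetilde\Omega(\kappa/\nu)$, every protocol uploads $\Omega(d\nu\kappa)$ bits. In particular, two clients need $\Omega(d\beta F_0/\alpha^2)$ bits.
- **Extension to low dimension.** A recursive construction loses only a polylogarithmic factor when $d\ge\kappa^{\Omega(1)}$. It loses a factor $\kappa^{o(1)}$ down to polylogarithmic $d$.
- **A matching method.** A quantized controlled method uploads $O(d\nu\kappa)$ bits, plus a one-time initialization cost.

## Related Work

Tsitsiklis and Luo (1987) began the study of bit complexity in convex optimization. Alistarh and Korhonen (2020) give multi-machine convex lower bounds that are linear in $d$ and logarithmic in the accuracy. They also give exponential bounds for *global* non-convex minimization. Babichenko et al. (2019) study the communication needed to find a local optimum of a sum of two functions on a graph.

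For smooth stationarity, the chain of Carmon et al. (2020) yields distributed lower bounds for restricted algorithms and compressors (Huang et al., 2022; Gruntkowska et al., 2024). Hiding a sign vector in many weakly biased components also appears in oracle lower bounds for finite sums. See Zhou (2026), who builds on a construction of Peng et al.

Our information argument uses the direct-sum method (Bar-Yossef et al., 2004). Lemma 1 is a special case of the distributed data-processing inequality of Braverman et al. (2016). Lemma 2 is in the spirit of the product-distribution analysis of disjointness (Babai et al., 1986). Stopping a protocol when its information cost grows follows the odometer idea of Braverman and Weinstein (2015).

The upper bound assembles known tools: SPIDER (Fang et al., 2018), randomized quantization (Alistarh et al., 2017), and compressed gradient differences (Mishchenko et al., 2019; Gorbunov et al., 2021).

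**Summary and Gap.** The bounds above either restrict the algorithm or do not give the product of $d$ and $\alpha^{-2}$ for stationarity. We know of no earlier bound with this product for unrestricted protocols, even with two clients.

## A Unified Framework for Federated Communication

Client $i$ holds a differentiable $f_i:\mathbb R^d\to\mathbb R$. The objective is $f=N^{-1}\sum_if_i$.

### Protocols

**Definition 1 (Uplink cost).** A protocol proceeds one uploaded bit at a time. The previous bits and shared randomness determine which client speaks. Its bit is an arbitrary function of these and of its entire objective. The output $\hat x$ is a function of the bits and the randomness. The cost is the worst-case number of bits.

Every client sees all previous uploads, so the downlink is free. The model includes partial participation, local steps, persistent client states, and every compression or filtering rule.

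### A Quantized Controlled Algorithm

Let $\mathcal Q_\xi(u)$ round each coordinate of $u$, randomly and without bias, to an adjacent multiple of $\xi/\sqrt d$. Then $\|\mathcal Q_\xi(u)-u\|\le\xi$. If a bound $\|u\|\le R$ is known to everyone, counting lattice points in a ball shows that $\mathcal Q_\xi(u)$ takes $O(d\log(2+R/\xi))$ bits.

**Algorithm 1: Quantized controlled descent**

**Initialize:** $\xi=\alpha/18$, $k=\lceil\nu\rceil$, $T=\lceil\beta F_0/\xi^2\rceil$, $x^0=0$, and controls $c_i=0$.

**For** $t=0,\dots,T-1$:

1. If $k$ divides $t$ and $\nu=\sqrt N$, each client uploads $\mathcal Q_{\xi\nu}(\nabla f_i(x^t)-c_i)$, which is added to $c_i$. Set $g=N^{-1}\sum_ic_i$.
2. If $k$ divides $t$ and $\nu<\sqrt N$, sample $\lceil4C^2/\xi^2\rceil$ clients uniformly with replacement. Set $g$ to the average of their uploads $\mathcal Q_C(\nabla f_i(x^t))$.
3. Otherwise, sample $k$ clients in the same way. Add to $g$ the average of their uploads $\mathcal Q_\xi(\nabla f_i(x^t)-\nabla f_i(x^{t-1}))$.
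4. Set $x^{t+1}=x^t-(\xi/\beta)\,g/\|g\|$, using any unit direction if $g=0$.

**Output:** a uniformly random one of $x^0,\dots,x^{T-1}$.

## Communication Bounds

**Assumption 1 (Smoothness and gap).** Each $f_i$ has a $\beta$-Lipschitz gradient, and $f(0)-\inf f\le F_0$.

**Assumption 2 (Bounded gradients).** $\|\nabla f_i(x)\|\le C$ for all $i$ and $x$.

These correspond to the assumptions in the convergence analysis of LSSCA. Let $\mathrm{Bits}$ be the least cost of a protocol that achieves $\|\nabla f(\hat x)\|\le\alpha$ with probability at least $2/3$ on every such instance. Set

$$\kappa=\frac{\beta F_0}{\alpha^2},\qquad \nu=\min\Big\{\sqrt N,\frac C\alpha\Big\},\qquad \Lambda=\log(2d\kappa).$$

**Theorem 1 (Lower bound).** There is an absolute constant $K$ such that the following holds whenever $N\ge2$, $\beta F_0\le C^2$ and $\kappa\ge K\nu$.

(a) If $d\ge K\Lambda\kappa/\nu$, then $\mathrm{Bits}\ge d\nu\kappa/K$.

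(b) If $d\ge K\Lambda^4$, then
$$\mathrm{Bits}\ge\frac{d\nu\kappa}{(\log\kappa)^K\,\kappa^{K/\log d}}.$$

**Theorem 2 (Upper bound).** If $\kappa\ge\nu\ge1$, then in every dimension Algorithm 1 gives
$$\mathrm{Bits}=O\Big(d\nu\kappa+d\nu^2\log\big(2+\tfrac C{\alpha\nu}\big)\Big).$$

The proofs are in the appendices. Under the conditions of Theorem 1(a), the bounds match once $\kappa\ge\nu\log(2+C/(\alpha\nu))$. For fixed $C,\beta,F_0$, this holds for all sufficiently small $\alpha$. For example, when $C=\beta=F_0=1$,

$$\mathrm{Bits}=\Theta\big(d\min\{\sqrt N\alpha^{-2},\alpha^{-3}\}\big).$$

**Effect of subspaces and local computation.** Suppose $S$ clients participate in each round, and each uploads $r$ numbers of $b$ bits. Theorem 1(a) then forces $\Omega\big(\frac dr\cdot\frac{\nu\kappa}{Sb}\big)$ rounds. This holds whether the subspace is fixed, resampled or learned. Algorithm 1 takes no local steps, so in this regime unlimited local computation improves the worst-case bit cost by at most a constant factor.

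## Conclusion

We determined the uplink complexity of high-dimensional non-convex FL up to constants, in the parameter range above. For two clients, it equals the number of gradient-descent steps times the dimension. For many clients, it also carries the factor $\min\{\sqrt N,C/\alpha\}$ familiar from variance reduction. Larger savings require more structure than smoothness and bounded gradients.

## A. THE COST OF FINDING LABELS

### Assumptions and Notation

Information is measured in nats. The letter $K$ denotes a large absolute constant that may change from line to line. Fix $\delta_0\in(0,1/2)$ whose binary entropy, in bits, is at most $10^{-6}/2$. Set

$$\varrho^2=\delta_0/4,\qquad\eta=\varrho^2/20,\qquad K_0=8/\eta^2,\qquad n_0=5\cdot10^7K_0^2.$$

**Players and hints.** There are $n$ *hint players* and one *table player*, where either $n=1$ or $n\ge n_0$. For a password $V\in\{\pm1\}^D$, the hints $X_1,\dots,X_n\in\{\pm1\}^D$ are drawn as follows.

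- If $n=1$, then $X_1=V$, and we set $\rho=1$.
- If $n\ge n_0$, all hint coordinates are independent given $V$, with $\mathbb E[X_{ic}\mid V]=\rho V_c$ and $\rho^2=K_0/n$.

**The tree.** Take a rooted tree with levels $0,\dots,L$, in which each node of level $\ell+1$ has $B_\ell$ children. We require

$$2\le B_\ell\le2\tau_\ell\quad(\ell<L-1),\qquad\text{where }\tau_\ell=\prod_{k<\ell}B_k.\tag{1}$$

The arity $B_{L-1}\ge1$ of the root is unrestricted. There are $J=\tau_L$ leaves and at most $2J$ non-root nodes. Theorem 1(a) uses only $L=1$.

**The inputs.** Let $M=2^{\lceil(1-10^{-6})D\rceil}$, $s=10^5nDJ$ and $s'=200sJ$.

- Each leaf $t$ has a position $p_t\in\mathbb Z_s$, an index $e_t\in[M]$, and a table $w^t=(w^t_{p,e})_{p\in\mathbb Z_s,e\in[M]}$ with entries in $\{\pm1\}^D$. All of these are uniform and independent.
- The password of leaf $t$ is $V_t=w^t_{p_t,e_t}$. Its hints are $X^t=(X^t_1,\dots,X^t_n)$.
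- For each non-root node $u$, let $p_u$ be the sum in $\mathbb Z_s$ of $p_t$ over the leaves of its subtree. Draw $a^u,b^u\in[s']^{\mathbb Z_s}$ uniformly subject to $a^u_{p_u}=b^u_{p_u}$. The *true label* of $u$ is $j_u=(p_u,a^u_{p_u})$.

Hint player $i$ holds all the $X_i^t$, and player 1 also holds all the $a^u$. The table player holds all the $b^u$ and $w^t$. The *label problem* is to output the true labels of all children of the root.

We use the standard factorization of private-coin protocols. The probability of a transcript is a product with one factor per player, and each factor depends only on the transcript and that player's input.

### Auxiliary Lemmas

**Lemma 1 (Weak hints).** Let $V$ be uniform and $\rho\le1/2$. The transcript $\Pi$ of any private-coin protocol on the hints $X$ satisfies
$$I(V;\Pi)\le50\rho^2I(X;\Pi\mid V).$$

*Proof.* Fix a coordinate $c$ and the value of $V_{-c}$. Treat the other hint coordinates as private coins. Player $i$'s factor is then proportional to $1+\vartheta_iX_{ic}$, where $\vartheta_i\in[-1,1]$ depends on the transcript.

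Let $P_\pm$ be the transcript law when $V_c=\pm1$, and set $r_i=(1-\rho\vartheta_i)/(1+\rho\vartheta_i)$. Reversing the bias of player $i$ alone gives a probability law, so $\mathbb E_+r_i=1$. Since $r-1-\log r\le(r-1)^2/r$,

$$\mathrm{KL}(P_+\|P_-)=\sum_i\mathbb E_+[r_i-1-\log r_i]\le\frac{16}3\rho^2\sum_i\mathbb E_+\vartheta_i^2.$$

Given $V_c=1$, the transcript shifts the mean of $X_{ic}$ by $\vartheta_i(1-\rho^2)/(1+\rho\vartheta_i)$. This has magnitude at least $|\vartheta_i|/2$. Pinsker's inequality gives $I(X_{ic};\Pi\mid V_c=1)\ge\mathbb E_+\vartheta_i^2/8$.

The same holds with the signs reversed, so
$$I(V_c;\Pi\mid V_{-c})\le50\rho^2\sum_iI(X_{ic};\Pi\mid V).$$
Now sum over $c$. Independence gives $I(V;\Pi)\le\sum_cI(V_c;\Pi\mid V_{-c})$ and $\sum_{i,c}I(X_{ic};\Pi\mid V)\le I(X;\Pi\mid V)$. ∎

For a finite alphabet $\Sigma$, define the *null law* $\mu_0$ as follows. The password $V$, strings $a,b\in\Sigma^{\mathbb Z_s}$, a table $w$ and an index $(p,e)$ are uniform and independent, and $X$ consists of hints for $V$. The *planted law* $\mu_1$ is $\mu_0$ conditioned on $a_p=b_p$ and $w_{p,e}=V$. The inputs are assigned to the players as above.

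**Lemma 2 (Detecting the plant requires learning the password).** For any private-coin protocol with at most $e^G$ transcripts, the total variation distance between the transcript laws under $\mu_0$ and $\mu_1$ is at most

$$\frac{6\,(I_{\mu_0}(V;\Pi)+1)}D+\sqrt{\frac{2G}s}+2^{D/4}\sqrt{\frac G{2M}}.$$

*Proof.* All probabilities in this proof are under $\mu_0$. Given $\Pi=\pi$, the pair $(b,w)$ is independent of $(V,a)$. For $\sigma\in\Sigma$, put

$$\begin{aligned}A_p(\sigma)&=|\Sigma|\Pr[a_p=\sigma\mid\pi,V=v],\\ P_p(\sigma)&=\Pr[b_p=\sigma\mid\pi],\\ R_{p,e}(\sigma,v)&=2^D\Pr[w_{p,e}=v\mid\pi,b_p=\sigma].\end{aligned}$$

The likelihood ratio of $(\Pi,V)$ between $\mu_1$ and $\mu_0$ is
$$Z(\pi,v)=\mathbb E_{p,e}\sum_\sigma P_p(\sigma)A_p(\sigma)R_{p,e}(\sigma,v).$$
The required distance is at most $\mathbb E(1-Z)_+$. Since $1-AR\le(1-A)_++(1-R)_+$ for $A,R\ge0$,

$$(1-Z)_+\le\mathbb E_p\sum_\sigma P_p(1-A_p)_++\mathbb E_{p,e}\sum_\sigma P_p(1-R_{p,e})_+.\tag{2}$$

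*The strings.* The first sum in (2) is at most the distance of $P_p$ from uniform plus the distance of $A_p/|\Sigma|$ from uniform. By independence of the coordinates, $\sum_pI(b_p;\Pi)\le G$ and $\sum_pI(a_p;\Pi\mid V)\le G$. Pinsker's and Jensen's inequalities bound the expectation of this term by $2\sqrt{G/(2s)}$.

*The table.* Let $h(\pi,v)=2^D\Pr[V=v\mid\pi]$. On the event $h\le2^{D/4}$, we may replace the posterior of $V$ by the uniform law at the cost of a factor $2^{D/4}$. For uniform $v$, the mean of $(1-R_{p,e})_+$ is the distance from uniform of the law of $w_{p,e}$ given $(\pi,b_p)$. Also, $\sum_eI(w_{p,e};\Pi\mid b_p)\le G$. On this event, the second term of (2) therefore contributes at most $2^{D/4}\sqrt{G/(2M)}$.

*The remaining event.* Since $x\log(1/x)\le1$, we have $\mathbb E(\log h)_+\le I(V;\Pi)+1$. Markov's inequality gives $\Pr[h>2^{D/4}]\le6(I(V;\Pi)+1)/D$. On this event we use $(1-Z)_+\le1$. ∎

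### Label Lower Bound

**Theorem 3.** If $D\ge K\log(2nJ)$, every protocol that solves the label problem with probability at least $0.6$ costs at least $nDJ/K$ bits.

### Proof of Theorem 3

Set $\theta=10^{-4}D$ if $n=1$, and $\theta=10^{-4}D/(50K_0)$ otherwise. Let $\Gamma=\lfloor n\theta J/100\rfloor$. The assumption on $D$ ensures $\log(\Gamma+2)\le\theta/100$.

Suppose a protocol uses at most $\Gamma-2$ bits. Fix its randomness so that it still succeeds with probability at least $0.6$, and pad it to exactly $\Gamma-2$ bits.

**Step 1: choosing a cheap leaf.** Let $\mathcal W$ consist of all positions, strings and tables. If $n>1$, it also includes all passwords. Given $\mathcal W$, the hints $X_i^t$ are independent over $(i,t)$. When $n=1$, each hint is a uniform entry of row $p_t$ of its table.

The conditional informations between the transcript and the $X^t$ therefore sum to at most $\Gamma$. Fix a leaf $t$ for which this information is at most $\Gamma/J$.

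Let $u$ be the child of the root whose subtree contains $t$, and let $(p,v)$ be the label output for $u$. Append two bits stating whether $a^u_p=v$ and whether $b^u_p=v$. Say that the protocol *accepts* if both hold. The resulting transcript $\Pi$ has $\Gamma$ bits, and

$$I(X^t;\Pi\mid\mathcal W)\le n\theta/100+2\le n\theta/50.\tag{3}$$

**Step 2: a protocol for one leaf.** Obtain $\mathcal W'$ from $\mathcal W$ by removing the position, table and password of $t$, and the strings of $t$ and its non-root ancestors. Treat $\mathcal W'$ as public randomness. Given it, the players can privately sample their hints for the other leaves.

Each ancestor's position differs from $p_t$ by an amount determined by $\mathcal W'$. Shift its strings cyclically by that amount. Then combine the $L$ removed pairs of strings into one pair $a,b$ over $\Sigma=[s']^L$. The remaining inputs $(X,a,b,w)$, with $X=X^t$, have law $\mu_1$ independently of $\mathcal W'$.

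Under $\mu_1$, this protocol accepts with probability at least $0.6$. Under $\mu_0$, acceptance requires an accidental agreement of $a^u$ and $b^u$, which has probability at most $s/s'<0.01$.

Inequality (3) controls information under $\mu_1$, whereas Lemma 2 needs control under $\mu_0$. The next two steps make this transfer.

**Step 3: measuring information locally.** For a prefix $\pi$, let $q_i(\pi\mid x)$ be hint player $i$'s factor when its hint is $x$. It also depends on $\mathcal W'$ and, for player 1, on $a$. Let $\bar q_i(\pi)$ be its average over uniform $x$. Player $i$ can compute

$$\iota_i(\pi)=\log\frac{q_i(\pi\mid X_i)}{\bar q_i(\pi)}.$$

The sum $\sum_i\iota_i(\Pi)$ is the log-likelihood ratio of the transcript under the actual hints against independent uniform hints, with all other inputs fixed. The chain rule and data processing give

$$\mathbb E_{\mu_1}\sum_i\iota_i(\Pi)\le I(X;\Pi\mid\mathcal W)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X\mid\mathcal W)\,\|\,\mathrm{Unif}\big).$$

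If $n>1$, the last term is at most $n\rho^2D=K_0D\le n\theta/100$. If $n=1$, the password has expected multiplicity at most $1+M2^{-D}$ in its row. Jensen's inequality then bounds the last term by $\log(1+2^D/M)\le\theta/100$.

Let $\iota_i^*\ge0$ be the maximum of $\iota_i$ over the prefixes of $\Pi$. Condition on the one-leaf inputs and on a prefix $\pi$ of a fixed length. Then $e^{\iota_i(\pi)-\iota_i(\Pi)}$ has mean at most 1, because it is the likelihood ratio for continuing with $\bar q_i$ in place of $q_i$.

Summing over lengths and applying Jensen's inequality gives $\mathbb E\iota_i^*\le\mathbb E\iota_i(\Pi)+\log(\Gamma+1)$. Together with (3),

$$\mathbb E_{\mu_1}\sum_i\iota_i^*\le0.04\,n\theta.\tag{4}$$

**Step 4: enforcing a budget.** Give each hint player an allowance of $\theta$. Provide a common pool of $n$ tokens, each of which raises one allowance by $\theta$. Before sending a bit, a hint player publicly takes the fewest tokens needed to keep its new value of $\iota_i$ within its allowance. If too few tokens remain, it aborts without sending the bit. Call the new transcript $\Pi'$.

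An abort implies $\sum_i\iota_i^*>n\theta$ in the original run. By (4), the new protocol accepts with probability at least $0.56$ under $\mu_1$. Under $\mu_0$, it still accepts with probability below $0.01$.

The transcript $\Pi'$ consists of a prefix $\pi$ and a *pattern*. The pattern records the length of $\pi$ and the time, if any, at which each token was taken. There are at most $(\Gamma+2)^{n+1}$ patterns, and $\sum_i\iota_i(\pi)\le2n\theta$ always holds.

Fix $\mathcal W',a,b,w$. Let $Q(\pi,\text{pattern})$ be the probability of the prefix $\pi$ in the original protocol with independent uniform hints, divided by $(\Gamma+2)^{n+1}$. This is a sub-probability distribution that does not depend on $X$. Pointwise,

$$\log\frac{\Pr[\Pi'\mid X]}{Q(\Pi')}\le2n\theta+(n+1)\log(\Gamma+2)\le3n\theta.\tag{5}$$

**Step 5: the contradiction.** Work under $\mu_0$, where $V$ remains uniform given $\mathcal W',a,b,w$. Conditionally on these variables:

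- If $n=1$, then (5) gives $I(V;\Pi')\le3\theta$.
- If $n>1$, then (5) gives $I(X;\Pi'\mid V)\le3n\theta$, and Lemma 1 gives $I(V;\Pi')\le150K_0\theta$.

Both bounds equal $3\cdot10^{-4}D$. Since $V$ is independent of $(a,b,w)$, the bound also holds conditionally on $\mathcal W'$ alone.

Apply Lemma 2 for each value of $\mathcal W'$, with $G=nDJ$. Each of its three terms is at most $0.01$. The two acceptance probabilities therefore differ by at most $0.03$, which contradicts Step 4. ∎

## B. THE HARD FEDERATED OBJECTIVE

### Assumptions and Notation

Assume $D\ge K\log(2nJ)$. Write $\hat v_t=V_t/\sqrt D$ and $\bar v_t=\sum_iX_i^t/(n\rho\sqrt D)$. Call a table entry *isolated* if no other entry of that table is within Hamming distance $\delta_0D$. An input is *regular* if:

1. each pair $a^u,b^u$ agrees only at $p_u$;
2. each password is an isolated entry of its table;
3. $\|\bar v_t-\hat v_t\|\le\eta$ for every leaf $t$.

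Condition 1 fails with probability at most $2Js/s'=0.01$. For each leaf, condition 2 fails with probability at most $2s\,2^{-10^{-6}D/2}$.

Condition 3 is automatic when $n=1$. Otherwise, the coordinates $Y_c$ of $\sqrt D(\bar v_t-\hat v_t)$ are independent given $V_t$ and sub-Gaussian with variance proxy $1/K_0$. Hence $\mathbb Ee^{K_0Y_c^2/4}\le\sqrt2$, and condition 3 fails with probability at most $e^{-D}$ per leaf. The input is therefore regular with probability at least $0.98$.

**Variables.** There is a register $y\in\mathbb R^D$. For each $\ell<L$, there are *slots* $z^\ell_1,\dots,z^\ell_{B_\ell}\in\mathbb R^m$, shared by all nodes of level $\ell+1$. The model is

$$x=\big(y,\ (\sqrt{\tau_\ell}\,z^\ell_k)_{\ell,k}\big).$$

With $m=O(\log(nDJ))$, choose unit vectors $\mathbf e_j\in\mathbb R^m$, indexed by $j\in\mathbb Z_s\times[s']$, with pairwise inner products at most $0.1$. Normalized random sign vectors have this property with positive probability.

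**Fixed functions.** We use the following smooth functions. Their first and second derivatives are bounded by absolute constants in every dimension.

- $\sigma$ is nondecreasing, equals 0 on $(-\infty,0]$, and equals 1 on $[1,\infty)$.
- $\psi$ is nondecreasing, equals 0 on $(-\infty,0.8]$, and has slope 1 on $[0.85,\infty)$.
- $\chi$ is a radial map with $\|\chi\|\le1+2\eta$ that is the identity on the ball of radius $1+\eta$.
- $U$ is convex and radial, vanishes on the unit ball, and has radial slope 1 beyond radius $1+\eta$.

A slot $z$ *displays* $j$ if $\langle\chi(z),\mathbf e_j\rangle>0.8$. It displays at most one label, because $1.02\sqrt{2.2}<1.6$.

**Scheduling.** Define $\omega(z)=\frac\pi2\sum_j\sigma(20\langle\chi(z),\mathbf e_j\rangle-17)$ and the weights

$$\lambda^\ell_k=\cos^2\omega(z^\ell_k)\prod_{k'<k}\sin^2\omega(z^\ell_{k'}),\qquad\lambda^\ell_\infty=\prod_k\sin^2\omega(z^\ell_k).$$

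At each level these weights sum to 1. They select the first unfilled slot, and they do not depend on the players' inputs.

**Wells.** For a non-root node $u$, let

$$W_u(z)=\sum_{j=(p,v)}\big(3-2\cdot\mathbf 1[a^u_p=v]-2\cdot\mathbf 1[b^u_p=v]\big)\,\psi(\langle\chi(z),\mathbf e_j\rangle).$$

On a regular input, the coefficient is $-1$ for the true label and at least $1$ for every other label.

**Search potentials.** Each non-root node $u$ has a potential $S_u(z)$. It depends on a slot $z$ of the node's level, on all slots of lower levels, and on $y$. For a leaf,

$$S_t(z)=-K_1\langle\chi(y),\bar v_t\rangle-\sum_{(p,e)\text{ isolated}}\sigma\!\Big(2-\frac{\|y-w^t_{p,e}/\sqrt D\|^2}{\varrho^2}\Big)\big\langle\chi(z),\mathbf e_{(p,b^t_p)}\big\rangle.\tag{6}$$

The summands have disjoint supports in $y$, so the $y$-gradient of the sum is bounded by an absolute constant $K'$. Fix $K_1$ with $K_1\varrho^2/4>3K'+1$.

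For a node $u$ of level $\ell+1$ with children $u_k$, define

$$R_u=\sum_k\Big[100K_2A_\ell\tau_\ell\,W_{u_k}(z^\ell_k)+\lambda^\ell_kS_{u_k}(z^\ell_k)\Big].\tag{7}$$

If $u$ is not the root, also define

$$S_u(z)=R_u-\tau_\ell\lambda^\ell_\infty\big\langle\chi(z),\mathbf e_{(\hat p,b^u_{\hat p})}\big\rangle.\tag{8}$$

Here $\hat p$ is the sum of the positions displayed by the level-$\ell$ slots. Where $\hat p$ is defined, it is locally constant. Near any other point, $\lambda^\ell_\infty$ vanishes, and we set the last term to zero. Thus (8) is smooth.

The constants $K_2\ge1$ and $1\le A_\ell\le K^{\ell+1}$ are fixed in Lemma 4. The full potential is

$$\Phi=R_{\mathrm{root}}+2A_0U(y)+\sum_{\ell,k}2A_{\ell+1}\tau_\ell\,U(z^\ell_k).\tag{9}$$

### Auxiliary Lemmas

Call a function $(A,\tau)$-*bounded* if its value, gradient and Hessian, as functions of $x$, have norms at most $A\tau$, $A\sqrt\tau$ and $A$.

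**Lemma 3 (Scheduling costs a constant factor).** Let $\tau\le\tau_\ell$. If $G_1,\dots,G_{B_\ell},G_\infty$ are $(A,\tau)$-bounded, then $\sum_k\lambda_k^\ell G_k+\lambda^\ell_\infty G_\infty$ is $(KA,\tau)$-bounded.

*Proof.* Put $\omega_k=\omega(z_k^\ell)$ and $\Psi=\bigotimes_k(\cos\omega_k,\sin\omega_k)$. The sum equals $\langle\Psi,\mathbf G\Psi\rangle$, where $\mathbf G$ is diagonal and each diagonal entry is one of the given functions.

Differentiate along a unit direction in $x$. The slots occupy separate blocks, so $\|\dot\omega\|\le K/\sqrt{\tau_\ell}$ and $\|\ddot\omega\|\le K/\tau_\ell$. Let $\Psi_k$ and $\Psi_{kk'}$, for $k<k'$, be the partial derivatives of $\Psi$ in the angles. Together with $\Psi$, they are orthonormal. Moreover,

$$\dot\Psi=\sum_k\dot\omega_k\Psi_k,\qquad\ddot\Psi=\sum_k\ddot\omega_k\Psi_k-\|\dot\omega\|^2\Psi+2\sum_{k<k'}\dot\omega_k\dot\omega_{k'}\Psi_{kk'}.$$

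Hence $\|\dot\Psi\|\le K/\sqrt{\tau_\ell}$ and $\|\ddot\Psi\|\le K/\tau_\ell$. The product rule completes the proof. ∎

**Lemma 4 (Client objectives).** Let $n\le N/2$. There are functions $\Phi_1,\dots,\Phi_N$ with average $\Phi$, each determined by one player's input, such that

$$\|\nabla\Phi_i\|\le K^L(\sqrt J+\sqrt n),\qquad\|\nabla^2\Phi_i\|\le K^L\sqrt n.$$

On regular inputs, $\Phi(0)-\inf\Phi\le K^LJ$.

*Proof.* **Choosing the constants.** Choose $A_0$ so that (6) is $(A_0,1)$-bounded whenever $\|\bar v_t\|\le2$. Suppose the level-$\ell$ search potentials are $(A_\ell,\tau_\ell)$-bounded. By Lemma 3, there is an absolute $K_2$ such that

$$\text{the sum of the terms of (7)–(8) other than the level-}\ell\text{ wells is }(K_2A_\ell,\tau_\ell)\text{-bounded.}\tag{10}$$

The $B_\ell$ wells occupy separate blocks, so their weighted sum is $(KA_\ell,\tau_{\ell+1})$-bounded. Take $A_{\ell+1}=KA_\ell$. Then $R_u$ and $S_u$ are $(A_{\ell+1},\tau_{\ell+1})$-bounded, and their gradients with respect to any single $z^\ell_k$ have norm at most $A_{\ell+1}\tau_\ell$.

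The gap bound follows from $U\ge0=U(0)$. The $U$-terms in (9) have total gradient norm at most $K^L\sqrt J$ and Hessian norm at most $K^L$.

**Splitting the potential.** The scheduling weights are public. Expanding (6)–(9) therefore writes $\Phi$ as a sum of:

- a public part;
- a part determined by the $a^u$;
- a part determined by the $b^u$ and $w^t$;
- one part for the hints of each hint player.

The same induction bounds the gradient and Hessian of the first three parts by $K^L\sqrt J$ and $K^L$. Applying Lemma 3 with $\tau=1$ at every level shows that each hint part is $(K^L/(n\rho),1)$-bounded.

Assign $\lfloor N/(2n)\rfloor$ clients to each of the players $2,\dots,n$. Divide the other clients as evenly as possible between player 1 and the table player, so that each of these two receives at least $N/6$.

Give every client the public part, plus its player's parts divided by the fraction of clients assigned to that player. These functions average to $\Phi$. They satisfy the stated bounds because $1/\rho\le\sqrt n$. ∎

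### Stationarity Guarantee

**Theorem 4.** On a regular input, if $\|\nabla\Phi(x)\|\le0.01$, then the slots of level $L-1$ display the true labels of the children of the root.

### Proof of Theorem 4

**Test directions.** The gradient with respect to $y$ has norm at most $0.01$. The gradient with respect to a level-$\ell$ slot has norm at most $0.01\sqrt{\tau_\ell}$.

The scheduling weights sum to at most 1. By the proof of Lemma 4, the corresponding gradients of $R_{\mathrm{root}}$ are therefore at most $A_0$ and $A_{\ell+1}\tau_\ell$. The $U$-terms in (9) then force $y$ and every slot into the ball of radius $1+\eta$, where $\chi$ is the identity.

Now move one block from its value $z$ in the direction $z'-z$, where $\|z'\|\le1$. By convexity, $U$ has nonpositive derivative in this direction. Hence

$$\text{the directional derivative of }R_{\mathrm{root}}\text{ is at least }-0.03\sqrt{\tau_\ell}.\tag{11}$$

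For the register $y$, read $\tau_\ell$ as 1.

**Active nodes.** Call the root *active*. Call another node $u$ active if, near $x$, the function $R_{\mathrm{root}}$ depends on $y$ and on the slots below $u$'s level only through $S_u$, with coefficient 1. We prove the following by induction on the level.

> If a leaf $t$ is active, then $\|y-\hat v_t\|\le\varrho$. If a node $u$ of level $\ell+1$ is active, then $\langle z^\ell_k,\mathbf e_{j_{u_k}}\rangle>0.9$ for every $k$.

At the root, this is the theorem.

**Leaves.** Suppose $\|y-\hat v_t\|>\varrho$. Then

$$\langle\bar v_t,\hat v_t-y\rangle\ge\tfrac12\big(\|\hat v_t-y\|^2+1-\|y\|^2\big)-3\eta\ge\varrho^2/4.$$

The derivative of (6) in the direction $\hat v_t-y$ is at most $-K_1\varrho^2/4+3K'<-1$. This contradicts (11).

**Every slot is empty or correct.** Let $u$ be active at level $\ell+1$. Consider a slot $z=z^\ell_k$ with true label $j=j_{u_k}$, and put $E=K_2A_\ell\tau_\ell$. By (10), all terms other than this slot's well contribute at most $3E$ along a test direction.

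- If $\langle z,\mathbf e_{j'}\rangle\ge0.85$ for some $j'\ne j$, the direction $-z$ has derivative at most $-85E+3E$.
- If $\langle z,\mathbf e_j\rangle\in[0.85,0.9]$, the direction $\mathbf e_j-z$ has derivative at most $-10E+3E$.

Both cases contradict (11). So each slot is either *correct*, with true inner product above $0.9$, or *empty*, with every inner product below $0.85$. In particular, the level-$\ell$ scheduling weights are locally constant.

**No slot is empty.** Suppose $z=z^\ell_k$ is the first empty slot. Then $\lambda^\ell_k=1$, so $u_k$ is active and the induction hypothesis applies to it.

If $u_k$ is a leaf, the bump of its password in (6) equals 1 and all other bumps vanish. Otherwise, the positions displayed by its children's slots sum to $p_{u_k}$, and $\lambda^{\ell-1}_\infty=1$. In either case,

$$\nabla_zS_{u_k}=-P\,\mathbf e_j,\qquad P=\begin{cases}1,&\ell=0,\\ \tau_{\ell-1},&\ell\ge1.\end{cases}$$

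Condition (1) gives $P\ge\sqrt{\tau_\ell/2}$.

Along $\mathbf e_j-z$, this term has derivative at most $-0.15P$. The well of the true label contributes a nonpositive amount. A false label $j'$ contributes only if $\langle z,\mathbf e_{j'}\rangle>0.8$. Its coefficient is positive and $\langle\mathbf e_{j'},\mathbf e_j-z\rangle<0$, so its contribution is also nonpositive.

The total is at most $-0.1\sqrt{\tau_\ell}$, which contradicts (11). ∎

## C. RATE AND COMMUNICATION COMPLEXITY

### Proof of Theorem 1

Fix a depth bound $L_0$, and let $H=K^{L_0}$ be at least 100 times the factor $K^L$ in Lemma 4 for every $L\le L_0$. Set

$$J^*=\frac\kappa{4H^2\nu},\qquad D=\lfloor d/2\rfloor.$$

Let $n=\lfloor\nu^2/(4H^2)\rfloor$ if this is at least $n_0$, and let $n=1$ otherwise. Then $n\le N/2$ and $\sqrt n\le\nu$.

**The reduction.** Suppose there is a tree satisfying (1), with depth at most $L_0$ and with $J\in[J^*/2,J^*]$ leaves. Suppose also that its slots use at most $d/2$ coordinates. Ignoring unused coordinates, define

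$$f_i(x)=100\,\alpha\gamma\,\Phi_i(x/\gamma),\qquad\gamma=H\nu\alpha/\beta.$$

On regular inputs, Lemma 4 verifies Assumptions 1 and 2:

- The smoothness constant is at most $\alpha H\sqrt n/\gamma\le\beta$.
- The gap is at most $\alpha\gamma HJ\le F_0$.
- We have $\alpha H\sqrt J\le\sqrt{\beta F_0}/2\le C/2$. Also $\alpha H\sqrt n\le C/2$. For $n>1$ this follows from the choice of $n$, and for $n=1$ it follows from $J\ge1$. So the gradients are bounded by $C$.

The players can simulate their clients in any optimization protocol. If the protocol is undefined on an irregular input, extend it arbitrarily within the same bit budget. By Theorem 4, its output solves the label problem with probability at least $0.98\cdot\frac23>0.6$.

Since $n\le\kappa^2$ and $J\le\kappa$, either dimension hypothesis of Theorem 1 ensures $D\ge K\log(2nJ)$. Theorem 3 gives

$$\mathrm{Bits}\ge\frac{nDJ}K\ge\frac{d\nu\kappa}{KH^4}.\tag{12}$$

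It remains to choose the tree. Note that $m=O(\Lambda)$.

**Part (a).** Take $L_0=1$ and $B_0=\lfloor J^*\rfloor$, which is at least 1 because $\kappa\ge K\nu$. The slots use $O(\Lambda\kappa/\nu)\le d/2$ coordinates. Here $H$ is an absolute constant, so (12) is the claim.

**Part (b).** Grow the tree with $B_\ell=\min\{2\tau_\ell,\lfloor\sqrt d\rfloor\}$. The sizes at least square until the second term takes over. They therefore exceed $\kappa$ within

$$L_0=O\Big(\log\log\kappa+\frac{\log\kappa}{\log d}\Big)$$

levels.

If $J^*\ge1$, stop at the first $\ell$ with $\tau_\ell B_\ell>J^*$, and give the root arity $\lfloor J^*/\tau_\ell\rfloor$. Then $J\in[J^*/2,J^*]$. The slots use $O(L_0\sqrt d\,\Lambda)=O(\sqrt d\,\Lambda^2)\le d/2$ coordinates. Since $H=(\log\kappa)^{O(1)}\kappa^{O(1/\log d)}$, inequality (12) gives the claim.

If $J^*<1$, reduce $F_0$ until $\kappa/\nu$ equals the constant of part (a). That part then gives $\mathrm{Bits}=\Omega(d\nu^2)$. This is $\Omega(d\nu\kappa/H^2)$ for the original $\kappa$, as required. ∎

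### Proof of Theorem 2

**Estimation error.** Write $e^t=g-\nabla f(x^t)$. After step 1, the clients' rounding errors are conditionally independent and centered, with norms at most $\xi\sqrt N$. In step 2, each upload is an unbiased estimate of $\nabla f(x^t)$ with norm at most $2C$. In both cases $\mathbb E\|e^t\|^2\le\xi^2$.

In step 3, smoothness bounds each upload by $2\xi$. The error receives a martingale increment with second moment at most $4\xi^2/k$. Hence $\mathbb E\|e^t\|^2\le5\xi^2$ for every $t$.

**Descent.** The normalized step satisfies

$$f(x^{t+1})\le f(x^t)-\frac\xi\beta\big(\|\nabla f(x^t)\|-2\|e^t\|\big)+\frac{\xi^2}{2\beta}.$$

Summing over $t$ gives $\mathbb E\|\nabla f(\hat x)\|\le(1+2\sqrt5+\frac12)\xi\le\alpha/3$. Markov's inequality gives success probability at least $2/3$.

**Bits.** The first execution of step 1 costs $O(d\log(2+C/(\alpha\nu)))$ bits per client. In later executions, $\|\nabla f_i(x^t)-c_i\|\le\xi\nu+\xi k\le3\xi\nu$. Thus every other upload costs $O(d)$ bits. The number of uploads is $O((T/k+1)\nu^2+Tk)=O(\nu\kappa)$. ∎

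## SCOPE AND INTERPRETATION

**Dimension.** The constant-factor characterization requires $d\ge K\Lambda\kappa/\nu$. Part (b) has the stated loss. No lower bound is claimed for constant dimension.

**Heterogeneity.** The bounds are worst-case over Assumptions 1 and 2, and the lower bound assumes $\beta F_0\le C^2$. They do not rule out savings for nearly identical clients or for objectives with low intrinsic dimension.

**Privacy.** Theorem 1 applies to private protocols such as LSSCA whenever their uploads are encoded in finitely many bits. Algorithm 1 is not private, and we make no claim about the accuracy attainable under a privacy budget.
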